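\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\cs}{\mathtt{CountSketch}}
\newcommand{\hcs}{\mathtt{HybridSketch}}
\DeclareMathOperator{\median}{median}

\title{Hybrid Sketches for Federated Frequency Estimation:\\ A Proof by Pigeonhole}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-round \emph{federated frequency estimation} (FFE), a server learns item frequencies from one sum of client messages per round. The main theorem of \citet{wu2023} bounds the error of their hybrid sketch by the tail norm of a \emph{heterogeneity vector}, times a factor $\sqrt{\log(1/p)/L}$ for $L$ rows and failure probability $p$. The known route to this factor is the Fourier argument of \citet{minton2014}. We replace that argument with one observation: \emph{the noise in a row is distributed as the difference of two conditionally independent copies of itself}. One use of Cauchy--Schwarz then turns Chebyshev's inequality into the required estimate. The proof is self-contained and also covers the differentially private sketch. The parameter range printed in the original theorem is slightly too wide, as we show by example. We prove the bound for all widths $W\ge2$ after changing a single constant, either in the number of rows or in the start of the tail.
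\end{abstract}

\section{Introduction}

Suppose that a server wants the histogram of items held by many clients, and that for privacy it may see only sums of their messages. Linear sketches suit this task, since the sum of the clients' sketches is a sketch of the histogram. The standard example is $\cs$ \citep{charikar2002}. Each of its $L$ rows hashes the items into $W$ buckets with random signs, and the final estimate is the median of the row estimates. For clients who arrive over several rounds, \citet{wu2023} introduce $\hcs$, which keeps the buckets fixed and redraws the signs in every round. Their main result (Theorem 3.2 there) is an error bound of order $\Delta\sqrt{\log(1/p)/L}$ with probability $1-p$, where $\Delta$ is a normalized tail norm of the instance.

The classical analysis goes only part of the way. By Chebyshev's inequality, a row has error $O(\Delta)$ with good probability, so the median has error $O(\Delta)$ with high probability. This is the argument in the appendix of \citet{wu2023}, and it does not yield the factor $\sqrt{\log(1/p)/L}$. For that factor one needs a \emph{small-ball} bound: a row must have error $O(q\Delta)$ with probability at least $q$, even for very small $q$.

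\citet{minton2014} prove such a bound for $\cs$, and their Corollary 3.2 applies to $\hcs$ as well. They show that the noise has a nonnegative Fourier transform, bound the transform near the origin, and integrate it against the transform of a triangle filter. This is the simplest complete route that we know of. Later lecture notes also use Fourier analysis \citep{price2016}. \citet{pagh2022} treat added Gaussian noise by elementary means, but take the small-ball bound for the sketch itself from Minton and Price.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item We derive the small-ball bound from the classical one by a pigeonhole argument (Lemma~\ref{lem:ball}). Two copies of the noise often land in the same short interval, and their difference is again a copy of the noise.
\item We deduce the error bound for $\hcs$ for every $p\in(0,1)$, including the factor $\sqrt{\log(1/p)/L}$ (Theorem~\ref{thm:main}). We also show that the printed parameter range cannot be kept unchanged (Proposition~\ref{prop:range}).
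\item We show that the same argument absorbs Gaussian privacy noise (Corollary~\ref{cor:dp}).
\end{enumerate}
The proofs are in the appendices. The main theorem needs only Appendices~\ref{app:ball}, \ref{app:median} and~\ref{app:main}.

\section{From a Single Row to the Median}\label{sec:tools}

This section gives the two lemmas behind the proof. We call $Z$ \emph{symmetric} if $Z$ and $-Z$ have the same law. We write $\Ber(\lambda)$ for the law on $\{0,1\}$ with mean $\lambda$. Logarithms are natural.

\textbf{Small Balls.}
The noise in a row is a sum of symmetric terms, each present with probability $1/W$. For such a sum, a bound at one scale implies a bound at every smaller scale.

\begin{lemma}[Shrinking the radius]\label{lem:ball}
Let $W\ge2$ and let $T=\sum_i\eta_iZ_i$ be a finite sum, where $\eta_i\sim\Ber(1/W)$, each $Z_i$ is symmetric, and all these variables are independent. Then for every $r\ge0$ and every integer $K\ge1$,
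\[
\Pbb\{|T|\le 2r/K\}\ \ge\ \frac1K\cdot\Pbb\{|T|\le r\}^2 .
\]
\end{lemma}

For i.i.d.\ variables $Y,Y'$, the inequality $\Pbb\{|Y-Y'|\le2r/K\}\ge\Pbb\{|Y|\le r\}^2/K$ is known. See Corollary 3.4 of \citet{li2016}, and \citet{alon1995} for earlier inequalities of this kind. It is also folklore that the difference of two fair bits is a random sign that vanishes half of the time. Our step is to combine these facts through a coupling in which $Y$, $Y'$ and $Y-Y'$ all have the law of $T$.

\textbf{Medians.}
For symmetric noise, a small amount of mass near zero is enough to hold the median there. We take the median of $L$ numbers to be the $\lceil L/2\rceil$-th smallest. Appendix~\ref{app:even} shows that our bounds also hold under any other convention for even $L$.

\begin{lemma}[Median of symmetric variables]\label{lem:median}
Let $X_1,\dots,X_L$ be i.i.d.\ and symmetric, with $\Pbb\{|X_1|\le t\}\ge q$ for some $t,q\ge0$. Then
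\[
\Pbb\{|\median(X_1,\dots,X_L)|>t\}\le(1-q^2)^{L/2}.
\]
\end{lemma}

This is a version of Lemma 3.3 in \citet{minton2014}, where a Chernoff bound gives $2e^{-Lq^2/2}$. We use the textbook counting bound for a majority vote. It avoids the leading factor $2$, so that $p$ close to $1$ needs no separate treatment.

\section{Hybrid Sketch for Multi-Round Frequency Estimation}\label{sec:main}

\textbf{Multi-Round FFE.}
There are $M$ rounds with $n$ clients each, and every client holds an item in $[d]$. Let $f_i^{(m)}$ be the fraction of clients in round $m$ who hold item $i$. The frequency vector and the heterogeneity vector have entries
\[
f_i:=\frac1M\sum_{m=1}^Mf_i^{(m)},\qquad
F_i:=\frac1M\sqrt{\sum_{m=1}^M\big(f_i^{(m)}\big)^2}.
\]
We write $F_1^*\ge\dots\ge F_d^*$ for the sorted values of $F_i$.

\textbf{Hybrid Sketch.}
Draw independent, uniformly random functions $h_\ell:[d]\to[W]$ and $\sigma_\ell^{(m)}:[d]\to\{\pm1\}$ for $\ell\in[L]$ and $m\in[M]$. As in the earlier analyses, the hash functions are fully random. A client who holds $i$ in round $m$ sends the $L\times W$ matrix with entry $\sigma_\ell^{(m)}(i)$ at $(\ell,h_\ell(i))$ for each $\ell$, and zeros elsewhere. The server sees the sum $S^{(m)}$ of the matrices of round $m$, and outputs
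\[
\hat f_j:=\median\big(\hat f_{j,1},\dots,\hat f_{j,L}\big),\qquad
\hat f_{j,\ell}:=\frac1{Mn}\sum_{m=1}^M\sigma_\ell^{(m)}(j)\,S^{(m)}_{\ell,h_\ell(j)}.
\]

\begin{theorem}[Error bound for $\hcs$]\label{thm:main}
Let $p\in(0,1)$ and $W\ge2$. Suppose that either
\begin{enumerate}[label=(\alph*),nosep]
\item $k=W$ and $L\ge36\log(1/p)$, or
\item $k=\lfloor W/20\rfloor$ and $L\ge\log(1/p)$.
\end{enumerate}
Then each $j\in[d]$ satisfies, with probability at least $1-p$,
\begin{equation}\label{eq:main}
|\hat f_j-f_j|\le C\cdot\sqrt{\frac{\log(1/p)}{L}\cdot\frac1W\cdot\sum_{i>k}(F_i^*)^2},
\end{equation}
where $C=240$. The inequality can be taken to be strict whenever its right side is positive.
\end{theorem}

We have not optimized the constants. The proof works for arbitrary real vectors $f^{(m)}$. In particular, taking $M=1$ and $p=e^{-t/C^2}$ with $0<t\le L$ in case (a) recovers Theorem 4.1 of \citet{minton2014}.

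\textbf{Theorem~\ref{thm:main} vs.\ the Printed Statement.}
\citet{wu2023} state \eqref{eq:main} with $k=W$, $L\ge\log(1/p)$, $W\ge1$ and a strict inequality. Case (a) keeps their tail, and case (b) keeps their number of rows. By case (b), their bound also holds on their whole parameter range if the sketch is given $20W$ buckets. Strictness is impossible when the tail is zero. The next proposition shows that some further change is unavoidable.

\begin{proposition}[Limits of the parameter range]\label{prop:range}
Fix any $C>0$.
\begin{enumerate}[label=(\roman*),nosep]
\item For every $W\ge1$ and odd $L$, with $k=W$ and $p=e^{-L}$, there is an instance with a nonzero tail on which \eqref{eq:main} fails with probability greater than $p$.
\item For $W=1$ there is an instance on which, for any fixed $p$ and $k\ge0$, \eqref{eq:main} fails with probability one for all large odd $L$.
\end{enumerate}
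\end{proposition}

\textbf{Pigeonhole vs.\ Fourier.}
Both proofs split the noise into a head and a tail, following \citet{charikar2002}, and both finish with a median lemma. They differ in the small-ball step. Lemma 3.1 and Corollary 3.2 of \citet{minton2014} need the positivity of a characteristic function, a Taylor estimate for it, the Fourier representation of the triangle filter, an exchange of integrals, and a lower bound on the resulting kernel. Lemma~\ref{lem:ball} needs a coupling of coin flips and Cauchy--Schwarz for $K$ numbers. For the sketch, the whole argument takes place on a finite probability space.

\section{Differentially Private Sketches}\label{sec:dp}

Following \citet{pagh2022} and \citet{zhao2022}, \citet{wu2023} obtain $(\epsilon,\delta)$-differential privacy by adding independent $\mathcal N(0,\gamma^2)$ noise to every entry of every $S^{(m)}$, with $\gamma$ of order $\sqrt{L\log(1/\delta)}/\epsilon$. A centered Gaussian is also distributed as the difference of two conditionally independent copies of itself, so our accuracy proof carries over.

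\begin{corollary}[Error bound with Gaussian noise]\label{cor:dp}
Under the hypotheses of Theorem~\ref{thm:main}, the noisy sketch satisfies, for each $j\in[d]$ and with probability at least $1-p$,
\[
|\hat f_j-f_j|\le C\cdot\sqrt{\frac{\log(1/p)}L\cdot\bigg(\frac1W\sum_{i>k}(F_i^*)^2+\frac{\gamma^2}{n^2M}\bigg)}.
\]
\end{corollary}

With $\gamma$ as above, privacy adds an error of $O\big(\sqrt{\log(1/p)\log(1/\delta)}/(n\sqrt M\epsilon)\big)$, which does not grow with $L$. For $M=1$ this is due to \citet{pagh2022}. Replacing $p$ by $p/d$ and taking a union bound gives an $\ell_\infty$ bound of the form in Theorem 4.1 of \citet{wu2023}.

\section{Concluding Remarks}

The refined error bound for $\hcs$ follows from the classical row estimate, one coupling, and a count of majorities. The same proof covers $\cs$ and the private versions of both sketches. Like the Fourier proof, it uses fully random hash functions, and it does not say how much independence is needed.

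\appendix

\section{Missing Proofs for Section~\ref{sec:tools}}

\subsection{Proof of Lemma~\ref{lem:ball}}\label{app:ball}

\begin{proof}
Draw $b_i\sim\Ber(2/W)$ and $u_i,u_i'\sim\Ber(1/2)$, independently of each other and of the $Z_i$. Set
\[
Y:=\sum_iu_ib_iZ_i,\qquad Y':=\sum_iu_i'b_iZ_i .
\]
Each of $u_ib_i$, $u_i'b_i$ and $|u_i-u_i'|\,b_i$ is $\Ber(1/W)$, and the sign of $u_i-u_i'$ does not matter because $Z_i$ is symmetric. So $Y$, $Y'$ and $Y-Y'$ all have the law of $T$.

Given $(b_i,Z_i)_i$, the variables $Y$ and $Y'$ are i.i.d. Partition $[-r,r]$ into $K$ intervals of length at most $2r/K$ (all but one are empty if $r=0$). Let $\pi_1,\dots,\pi_K$ be the conditional probabilities that $Y$ lies in them. Then $Y$ and $Y'$ share an interval with probability $\Ebb\sum_s\pi_s^2$, so Cauchy--Schwarz gives
\[
\Pbb\{|Y-Y'|\le2r/K\}\ \ge\ \Ebb\sum_{s=1}^K\pi_s^2\ \ge\ \frac1K\Big(\Ebb\sum_{s=1}^K\pi_s\Big)^2=\frac1K\,\Pbb\{|Y|\le r\}^2 .\qedhere
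\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:median}}\label{app:median}

\begin{proof}
We may increase $q$ so that $q=\Pbb\{|X_1|\le t\}$. Then $X_\ell>t$ and $X_\ell<-t$ each have probability $\alpha:=(1-q)/2\le1/2$. A fixed set $A\subseteq[L]$ with $|A|\ge L/2$ equals $\{\ell:X_\ell>t\}$ with probability
\[
\alpha^{|A|}(1-\alpha)^{L-|A|}\le\big(\alpha(1-\alpha)\big)^{L/2}=2^{-L}(1-q^2)^{L/2},
\]
and likewise for $\{\ell:X_\ell<-t\}$. A median above $t$ requires the first set to have size greater than $L/2$. A median below $-t$ requires the second to have size at least $L/2$. By complementation, the two requirements allow $2^L$ choices of $A$ in total. Summing over them proves the lemma.
\end{proof}

\subsection{Other Conventions for the Median}\label{app:even}

This subsection is needed only if $L=2R$ and the median may be any point between the two middle values, such as their average. Keep $q$ and $\alpha$ as above, and put $\rho:=\alpha/(1-\alpha)$ and $c_i:=\binom{2R}{R+i}$. Both middle values lie in $[-t,t]$ unless at least $R$ variables exceed $t$ or at least $R$ are below $-t$. By inclusion--exclusion, this exception has probability
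\[
\big(\alpha(1-\alpha)\big)^R\Big[\,2c_0+2\sum_{i=1}^Rc_i\rho^i-c_0\rho^R\Big].
\]
The AM--GM inequality gives $\rho^i\le1-\frac iR(1-\rho^R)$. The identity $2ic_i=(R+i)c_i-(R+i+1)c_{i+1}$ telescopes to $\sum_{i=1}^R2ic_i=Rc_0$. So the bracket is at most $c_0+2\sum_{i=1}^Rc_i=4^R$, and the probability is again at most $(1-q^2)^{L/2}$.

\section{Missing Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix $j$ and put $\Delta^2:=\frac1W\sum_{i>k}(F_i^*)^2$. The error $\hat f_j-f_j$ is the median of the i.i.d.\ row errors $X_\ell:=\hat f_{j,\ell}-f_j$. Dropping the row index, we have $X=\sum_{i\ne j}\eta_iZ_i$, where
\[
\eta_i:=\mathbf 1\{h(i)=h(j)\},\qquad
Z_i:=\frac1M\sum_{m=1}^M\sigma^{(m)}(j)\,\sigma^{(m)}(i)\,f_i^{(m)}.
\]
Whatever the hash values of $j$, the $\eta_i$ are $\Ber(1/W)$, the products $\sigma^{(m)}(j)\sigma^{(m)}(i)$ are uniform signs, and all are independent. Hence the $\eta_i$ and $Z_i$ are independent, $Z_i$ and $X$ are symmetric, and $\Ebb Z_i^2=F_i^2$.

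\paragraph{Head Noise.}
Let $H$ consist of $\min\{k,d\}$ items with the largest $F_i$. With probability at least $(1-1/W)^k$, we have $\eta_i=0$ for all $i\in H\setminus\{j\}$. This probability is at least $1/4$ in case (a), and at least $1-k/W\ge0.95$ in case (b).

\paragraph{Tail Noise.}
On that event, $X$ equals $T:=\sum_{i\notin H\cup\{j\}}\eta_iZ_i$, and $T$ is independent of the event. Since $\Ebb T^2\le\Delta^2$, Chebyshev's inequality gives $\Pbb\{|T|\le10\Delta\}\ge0.99$. By Lemma~\ref{lem:ball} and $0.99^2>0.98$, every integer $K\ge1$ satisfies
\begin{equation}\label{eq:row}
\Pbb\{|X|\le20\Delta/K\}\ge\frac aK,\qquad
a:=\begin{cases}0.98\cdot0.25=0.245&\text{in case (a)},\\ 0.98\cdot0.95=0.931&\text{in case (b)}.\end{cases}
\end{equation}

\paragraph{Probability Amplification.}
Let $q:=\sqrt{1-p^{2/L}}$, so that $0<q\le\sqrt{2\log(1/p)/L}$. We have $q\le\sqrt{2/36}<a$ in case (a), and $q\le\sqrt{1-e^{-2}}<a$ in case (b). So $K:=\lfloor a/q\rfloor$ is a positive integer with $q\le a/K\le2q$. By \eqref{eq:row} and Lemma~\ref{lem:median}, except with probability at most $(1-q^2)^{L/2}=p$,
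\[
|\hat f_j-f_j|\le\frac{20\Delta}K\le\frac{40\,q\Delta}a\le231\,\Delta\sqrt{\frac{\log(1/p)}L}.
\]
Since $231<C$, this gives \eqref{eq:main}, with strict inequality when $\Delta>0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:range}}

\begin{proof}
Take an integer $s>C$, and let $M=1$ and $n=sW+1$. Give each of the items $1,\dots,W$ to $s$ clients, and give item $j=d=W+1$ to one client.

For (i), the right side of \eqref{eq:main} is $C/(n\sqrt W)<s/n$. In a given row, exactly one other item shares the bucket of $j$ with probability $(1-1/W)^{W-1}>1/e$, read as $1$ when $W=1$. So the row error takes each of the values $\pm s/n$ with probability greater than $1/(2e)$. If the first $(L+1)/2$ rows take the same value, the median takes it too. Therefore
\[
\Pbb\{|\hat f_j-f_j|=s/n\}>2(2e)^{-(L+1)/2}=e^{-1}(2e)^{-(L-1)/2}\ge e^{-L}=p.
\]

For (ii), every row error is $\pm s/n$. So $|\hat f_j-f_j|=s/n$ for every odd $L$, while the right side of \eqref{eq:main} tends to zero as $L$ grows.
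\end{proof}

\section{Missing Proofs for Section~\ref{sec:dp}}

\subsection{Proof of Corollary~\ref{cor:dp}}

\begin{proof}
The added noise contributes an independent $G\sim\mathcal N(0,v)$ to each row error, where $v:=\gamma^2/(n^2M)$. In Appendix~\ref{app:ball}, draw further independent variables $G_0,G_1,G_2\sim\mathcal N(0,v/2)$. Add $G_0+G_1$ to $Y$ and $G_0+G_2$ to $Y'$, and condition on $G_0$ as well. Then $Y$ and $Y'$ are still conditionally i.i.d., and $Y$, $Y'$ and $Y-Y'$ all have the law of $T+G$. So Lemma~\ref{lem:ball} holds for $T+G$. The proof in Appendix~\ref{app:main} now applies with $T+G$ in place of $T$ and $\Delta^2+v$ in place of $\Delta^2$.
\end{proof}

\end{document}
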